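# An elementary proof of efficiency for longitudinal semiparametric regression with estimated covariance, under corrected bandwidth conditions

Claude

*Autonomous unpublished manuscript*

## Summary

Li (2011) stated that the profile kernel estimator in a generalized partially linear model for longitudinal data keeps its efficient limit distribution when the within-subject covariance is estimated by kernel smoothing. We give a self-contained proof, for both the parametric and the nonparametric component, that rests mainly on second moments. We use Li's assumptions, add regularity conditions on the design, link, kernel and errors, and require the expected number of observations in a smoothing window to be of larger order than $n^{1/2}$, where $n$ is the number of subjects. This last requirement is absent from the original statement, which is false without it. For each of the three bandwidths concerned, we give a model in which the conclusion fails when the windows hold of order $n^{1/2}$ observations.

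*Some key words:* Covariance estimation; Generalized estimating equation; Kernel method; Own-observation bias; Partially linear model; Profile estimator.

## 1. Introduction

Efficient regression for longitudinal data requires correct weighting within subjects. Lin & Carroll (2001) studied profile kernel estimation under working independence. Wang et al. (2005), building on Wang (2003), obtained an estimator that attains the information bound when the working covariance is correct. The main result of Li (2011), his Proposition 2, says that a kernel estimate of the covariance serves equally well. It parallels the results of Carroll (1982) and Robinson (1987) for independent heteroscedastic data.

Li's argument imports the theory of the working independence estimator, uniform convergence rates for kernel smoothers, and the theory of Wang et al. (2005). It then discards the terms containing the covariance error because that error is uniformly small. This is insufficient, since the estimated weights depend on the errors they multiply. The closest later work known to us is that of Cheng et al. (2016), who control such terms for a spline estimator in a semivarying coefficient model, allowing growing cluster sizes. They use a refined expansion of the covariance estimator, third derivatives, and exponential inequalities for $U$-statistics. Jia et al. (2019) study a regularized covariance estimator in a related model.

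We prove Li's theorem, with the regularity conditions and necessary bandwidth correction given below, without any of these results. Two devices do the work. First, we move the covariance smoother from the residuals onto the score, where it averages independent centred variables. The Cauchy–Schwarz inequality then removes the initial estimator, which never has to be expanded. Second, we treat the local estimating equations as one equation in a Sobolev space scaled by the bandwidth. There a single Hilbert–Schmidt bound replaces empirical process theory, and one lemma covers both the initial and the refined estimator.

The ingredients have precedents. Transposing a smoother is familiar from Speckman (1988), scaled Sobolev norms from spline theory (Shang & Cheng, 2013), Hilbert–Schmidt bounds over ellipsoids from Mendelson (2002), and the $n^{-1/4}$ rule for quadratic remainders from Newey (1994). The biases in our counterexamples are of the own-observation and nonlinearity types discussed by Cattaneo & Jansson (2018) and Newey & Robins (2018); see also Neyman & Scott (1948).

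## 2. The model and data structure

We observe $n$ independent copies of $(X,T,Y)$, where $T\in[0,1]^m$ holds the observation times, $X$ is $m\times p$ and $Y\in\mathbb R^m$. As in Li's theorem, $m\ge2$ is fixed. Scalar functions act on vectors entrywise, and $\mu$ is the inverse link. The model is

$$Y=\mu(\eta)+\epsilon,\quad \eta=X\beta_0+\theta_0(T),\quad E(\epsilon\mid X,T)=0,\quad \operatorname{cov}(\epsilon\mid X,T)=\Sigma(T).\tag{1}$$

The matrix $\Sigma(T)$ has diagonal entries $\sigma^2(T_j)$ and off-diagonal entries $\mathcal R_0(T_j,T_l)$, so a nugget effect is allowed.

Indices $i,k$ refer to subjects and are often suppressed, while $j,l$ refer to visits. We write $P_n$ for the average over subjects, $|\cdot|$ for the Euclidean norm, $\Delta=\operatorname{diag}\{\mu'(\eta)\}$ and $\zeta=1+|\epsilon|$.

## 3. The estimation procedure

### 3·1. *The estimating equations*

Given weight matrices $W_i$ and a bandwidth $h$, put

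$$s(v)=\operatorname{diag}\{\mu'(v)\}W\{Y-\mu(v)\},\quad z_j(t)=\{1,(T_j-t)/h\}^{\rm T},\quad K_h(t)=h^{-1}K(t/h).$$

For a function $\alpha=(\alpha_0,\alpha_1)^{\rm T}$, let $\eta^j(t)$ be the vector $X\beta+\alpha_0(T)$ with $\alpha_0(T_j)$ replaced by $z_j(t)^{\rm T}\alpha(t)$. For each $\beta$, the function $\alpha(\cdot,\beta)$ solves

$$P_n\sum_jK_h(T_j-t)z_j(t)\,s_j\{\eta^j(t)\}=0\qquad(0\le t\le1).\tag{2}$$

The estimator $\hat\beta$ solves

$$U=P_n\{X+\partial_\beta\alpha_0(T,\beta)\}^{\rm T}s\{X\beta+\alpha_0(T,\beta)\}=0,\tag{3}$$

and $\hat\theta=\alpha_0(\cdot,\hat\beta)$. These equations describe the fixed points of Li's Algorithm 1. Since they may have several roots, we call a sequence of solutions *consistent* if $\hat\beta-\beta_0$ and $\sup|\alpha(\cdot,\hat\beta)-(\theta_0,h\theta_0')^{\rm T}|$ tend to zero in probability.

### 3·2. *The three stages*

Stage 1 solves (2) and (3) with $W=I$ and $h=h_1$, giving residuals $\hat\epsilon_i$.

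Stage 2 estimates $\mathcal R_0$ by local linear regression of $\hat\epsilon_{ij}\hat\epsilon_{il}$ on $(T_{ij},T_{il})$, $j\ne l$, with a product kernel and bandwidth $h_2$. It estimates $\sigma^2$ by local linear regression of $\hat\epsilon_{ij}^2$ on $T_{ij}$ with bandwidth $h_3$. Evaluating these fits at $T_i$ gives $\hat\Sigma_i$.

Stage 3 solves (2) and (3) with $W_i=\hat\Sigma_i^{-1}$ and $h=h_4$.

## 4. Asymptotic theory

Let $f_1$ and $f_2$ be the densities of one time and of a pair of times. For a nonrandom weight function $\bar W(T)$, put $\Omega=\Delta\bar W\Delta$ and

$$\begin{gathered}D(t)=\sum_jE(\Omega_{jj}\mid T_j=t)f_1(t),\qquad \lambda(t)=\sum_jE\{(\Omega X)_j\mid T_j=t\}f_1(t),\\ Q(t,t')=\sum_{j\ne l}E(\Omega_{jl}\mid T_j=t,T_l=t')f_2(t,t').\end{gathered}\tag{4}$$

We also write $Q$ for the integral operator with this kernel. A star marks the case $\bar W=\Sigma^{-1}$. Let $\varphi_{\rm eff}$ solve $(D_*+Q_*)\varphi=\lambda_*$, which is Li's equation (10). Put $\tilde X=X-\varphi_{\rm eff}(T)$ and $\tilde A=E(\tilde X^{\rm T}\Delta\Sigma^{-1}\Delta\tilde X)$.

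Besides the assumptions in the Appendix, we need

$$nh_2^4\to\infty,\qquad nh_3^2\to\infty,\qquad nh_4^2\to\infty.\tag{5}$$

Our first result isolates what Stage 3 requires of the weights.

**Proposition 1.** *Suppose that the assumptions in the Appendix and the first two conditions in (5) hold, and that $\max_i|\hat\epsilon_i-\epsilon_i|=o_p(n^{-1/4})$. Put $W_i=\hat\Sigma_i^{-1}$. There are nonrandom symmetric matrices $\bar W=\bar W_n(T)$, converging uniformly to $\Sigma^{-1}$ and having two uniformly bounded derivatives in each $T_j$, such that $\max_i|W_i-\bar W_i|=o_p(1)$ and*

$$P_n\,\omega\zeta|W-\bar W|^2=o_p(n^{-1/2}),\qquad P_n\,a^{\rm T}(W-\bar W)\epsilon=o_p(n^{-1/2})\tag{6}$$

*for any nonrandom functions $a=a_n(X,T)$ and $\omega=\omega_n(T)$ with $|a|\le\omega$ and $E(\omega^2)=O(1)$.*

Centring at $\bar W$ absorbs the smoothing bias, so $h_2$ and $h_3$ may tend to zero arbitrarily slowly. The main result follows, with $\nu_K=\int K^2$ and $\sigma_K^2=\int t^2K(t)\,dt$.

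**Proposition 2.** *Under the assumptions in the Appendix and (5), consistent solutions exist in Stages 1 and 3 with probability tending to one. For every choice of consistent solutions and every $t\in(0,1)$,*

$$n^{1/2}(\hat\beta-\beta_0)\to N(0,\tilde A^{-1}),\qquad (nh_4)^{1/2}\{\hat\theta(t)-\theta_0(t)-h_4^2B_n(t)\}\to N\{0,\nu_K/D_*(t)\}$$

*in distribution. Here $B_n$ is nonrandom and $B_n(t)\to B(t)$, where $B+Q_*B/D_*=\sigma_K^2\theta_0''/2$.*

These are both of Li's conclusions. In his notation $B=\sigma_K^2b_*/2$, and $\tilde A^{-1}$ is the information bound of Wang et al. (2005). His assumptions permit bandwidths that violate (5), but none of the three conditions can be dropped.

**Proposition 3.** *Set one bandwidth to $h_2=n^{-1/4}$, $h_3=n^{-1/2}$ or $h_4=n^{-1/2}$, and the other three to $n^{-1/5}$. In each case there are a kernel and a model (1) with bounded errors, satisfying all assumptions in the Appendix, for which no consistent solution has $n^{1/2}(\hat\beta-\beta_0)\to N(0,\tilde A^{-1})$.*

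The example for $h_4$ has a nonlinear link, and we do not claim that this condition is needed for the identity link. Nor do we claim that our regularity conditions are minimal. Like Li, we do not study the numerical convergence of the algorithm.

## Appendix

### *Assumptions and conventions*

*Assumption A1.* The function $\theta_0$ is twice continuously differentiable.

*Assumption A2.* So are $\mathcal R_0$ and $\sigma^2$.

*Assumption A3.* So are $f_1$ and $f_2$, and $f_1$ is bounded away from zero.

*Assumption A4.* The kernel is a symmetric density, supported on $[-1,1]$ and Lipschitz on the real line.

*Assumption A5.* For some $q>4$, $E(|\epsilon|^q\mid T)$ is bounded.

*Assumption A6.* We have $h_1\asymp n^{-\nu}$ with $1/5\le\nu\le1/3$.

*Assumption A7.* We have $h_2,h_3\to0$, $nh_2^2/\log n\to\infty$ and $nh_3/\log n\to\infty$.

*Assumption A8.* We have $nh_4^8\to0$ and $nh_4/\log(1/h_4)\to\infty$.

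*Assumption A9.* The covariates are bounded, $\mu$ has three continuous derivatives and $\mu'\neq0$. The density $f_2$ and the eigenvalues of $\Sigma$ are bounded away from zero, and $\tilde A$ is nonsingular.

*Assumption A10.* The vector $T$ has a density whose products with $E(\Delta_{jj}\Delta_{ll}\mid T)$ and $E(\Delta_{jj}\Delta_{ll}X_l\mid T)$ are twice continuously differentiable on $[0,1]^m$.

Assumptions A1–A8 are Li's, except that we take $K$ to be continuous at $\pm1$ and the moment bound to be conditional on the times. Conditional bounds are also used by Mack & Silverman (1982), on whom Li relies. Assumptions A9 and A10 supply regularity conditions that Li does not list.

Put $r=n^{-1/4}$. The constants $c,C>0$, and those implied by $O(\cdot)$, are nonrandom and depend only on the bounds in the assumptions. Inequalities between random quantities hold with probability tending to one. A bounded second derivative means a Lipschitz first derivative.

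We use two classical inequalities for independent centred $V_i$ with total variance $v$. Bernstein's is $\operatorname{pr}(|\sum V_i|>t)\le2\exp\{-t^2/(2v+2bt/3)\}$ when $|V_i|\le b$. Rosenthal's is $E|\sum V_i|^q\le C_q(v^{q/2}+\sum E|V_i|^q)$.

### *Proof of Proposition 1*

Let $N=\min(nh_2^2,nh_3)$. Until the last paragraph we use only $N\ge n^{1/2}$.

*Step 1: the smoother.* We have $\hat\Sigma_i=\sum_kS_{ik}(\hat\epsilon_k\hat\epsilon_k^{\rm T})$, where the linear maps $S_{ik}$ depend only on the times. Consider either fit, with dimension $d$ and bandwidth $h$. Its expected local design matrix, in coordinates scaled by $h$, has eigenvalues in $[c,C]$, because one orthant of each window lies in the domain.

Apply Bernstein's inequality conditionally on the subject at whose times the fit is evaluated. It puts all $O(n)$ empirical design matrices within $O_p[\{\log n/(nh^d)\}^{1/2}]$ of the expected ones. Hence

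$$|S_{ik}|\le C/N,\qquad \sum_k|S_{ik}|\le C,\qquad \sum_k|S_{ik}|^2\le C/N.\tag{A1}$$

Define $\bar\Sigma$ by fitting the true covariances, with the design matrix and response vector replaced by their expectations. Both the empirical and the expected fit reproduce linear functions. Near any point we may therefore subtract the tangent of $\sigma^2$ or $\mathcal R_0$, leaving responses of size $O(h^2)$ and gradient $O(h)$. Bernstein's inequality then gives $\max_i|(S\Sigma)_i-\bar\Sigma_i|=O_p\{(\log n/n)^{1/2}\}=o_p(r)$.

In each coordinate, the expected design matrix and response vector are convolutions of Lipschitz kernels of width $h$ with functions whose local supremum and total variation are $O(1)$ and $O(h^2)$, respectively. Their derivatives of order $k=0,1,2$ are thus $O(h^{-k})$ and $O(h^{2-k})$. So $\bar\Sigma\to\Sigma$ uniformly, with two bounded derivatives in each coordinate. Take $\bar W=\bar\Sigma^{-1}$.

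*Step 2: the size of the error.* Put $\Xi=\epsilon\epsilon^{\rm T}-\Sigma$ and $V=\hat\epsilon\hat\epsilon^{\rm T}-\epsilon\epsilon^{\rm T}$, so that $\max_k|V_k|/\zeta_k=o_p(r)$. Then

$$\hat\Sigma-\bar\Sigma=(S\Sigma-\bar\Sigma)+SV+Z^\circ+Z,\qquad Z_i^\circ=S_{ii}\Xi_i,\quad Z_i=\sum_{k\ne i}S_{ik}\Xi_k.\tag{A2}$$

With probability tending to one, every $|\epsilon_k|\le n^{1/q}$. Truncation at this level changes conditional means by $o(1)$. By (A1), it leaves summands of size $O(n^{2/q-1/2})$ and total variance $O(1/N)$. Bernstein's inequality, given the times, therefore yields $\max_i|(S\Xi)_i|=o_p(1)$ and $\max_i\sum_k|S_{ik}|\zeta_k\le C$.

It follows that $\max_i|(SV)_i|=o_p(r)$ and $\max_i|\hat\Sigma_i-\bar\Sigma_i|=o_p(1)$. Consequently

$$W-\bar W=-\bar W(\hat\Sigma-\bar\Sigma)\bar W+O(|\hat\Sigma-\bar\Sigma|^2).$$

Also $P_n\omega\zeta|Z^\circ|^2\le CN^{-2}(\max_i\zeta_i)P_n\omega\zeta^4=o_p(n^{-1/2})$. Thus only $Z$ can contribute more than $o_p(n^{-1/2})$ to $P_n\omega\zeta|\hat\Sigma-\bar\Sigma|^2$.

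*Step 3: the linear term.* Put $\Gamma=\bar Wa\epsilon^{\rm T}\bar W$. In the trace inner product, the linear part of $P_na^{\rm T}(W-\bar W)\epsilon$ is $-P_n\langle\Gamma,\hat\Sigma-\bar\Sigma\rangle$. Given the times, the pairs $(\Gamma_i,\Xi_i)$ are independent and centred, and $|\Gamma|\le C\omega\zeta$. We insert (A2) and compute second moments given the times.

The term $P_n\langle\Gamma,S\Sigma-\bar\Sigma\rangle$ has second moment $o_p(1/n)$.

In $P_n\langle\Gamma,Z\rangle$, summands belonging to different unordered pairs $\{i,k\}$ are uncorrelated. Its second moment is therefore at most $CP_n\omega^2/(nN)$.

For the term containing the initial estimator, transpose $S$:

$$|P_n\langle\Gamma,SV\rangle|=|P_n\langle S^{\rm T}\Gamma,V\rangle|\le(P_n|S^{\rm T}\Gamma|^2)^{1/2}(P_n|V|^2)^{1/2}=O_p(N^{-1/2})\,o_p(r).$$

Here we used that $P_n|S^{\rm T}\Gamma|^2$ has conditional mean at most $Cn^{-1}\sum_{i,k}|S_{ik}|^2\omega_i^2$. All three terms are $o_p(n^{-1/2})$, so

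$$\begin{aligned}P_n\omega\zeta|W-\bar W|^2&\le CP_n\omega\zeta|Z|^2+o_p(n^{-1/2}),\\ P_na^{\rm T}(W-\bar W)\epsilon&=-P_n\langle\Gamma,Z^\circ\rangle+O(P_n\omega\zeta|Z|^2)+o_p(n^{-1/2}).\end{aligned}\tag{A3}$$

By (A1) and the conditional independence of $\zeta_i$ and $Z_i$, both explicit terms are $O_p(1/N)$. Under (5), this is $o_p(n^{-1/2})$. □

### *Proof of Proposition 2*

Let $H$ be the Hilbert space of absolutely continuous functions on $[0,1]$ with finite norm $\|f\|=\{\int(f^2+h^2f'^2)\}^{1/2}$. The same norm is used for vector and matrix functions.

**Lemma A1.** *Let $\Lambda$ be a random bounded linear map from $H$ to a Hilbert space. If $E\|\Lambda f\|^2\le\kappa^2$ for each nonrandom $f$ with $\sup|f|\le1$, then $E\|\Lambda\|^2\le C\kappa^2/h$. In particular, $\sup|f|\le Ch^{-1/2}\|f\|$ and $\|fg\|\le Ch^{-1/2}\|f\|\|g\|$.*

*Proof.* The functions $1$ and $\{2/(1+\pi^2k^2h^2)\}^{1/2}\cos(\pi kt)$, $k\ge1$, form an orthonormal basis of $H$. Bound the operator norm by the Hilbert–Schmidt norm, and use $\sum_{k\ge0}(1+\pi^2k^2h^2)^{-1}\le C/h$. For the last two claims, take $\Lambda f=f(t)$ and apply the product rule. □

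Now let $\bar W=\bar W_n(T)$ be nonrandom and symmetric, with eigenvalues in $[c,C]$ and two bounded derivatives in each $T_j$. By Assumption A10, the functions in (4) have two bounded derivatives in $t$. Moreover $D\ge c$ and

$$\int f\,(D+Q)f=E\{f(T)^{\rm T}\Omega f(T)\}\ge c\int f^2.$$

Hence $D+Q$ has a bounded inverse on $L^2$. The function $\bar\varphi=(D+Q)^{-1}\lambda$ equals $(\lambda-Q\bar\varphi)/D$, so it has two bounded derivatives. With $\bar X=X-\bar\varphi(T)$, its defining equation says that

$$E\{\bar X^{\rm T}\Omega f(T)\}=0\quad\text{for all }f\in L^2.\tag{A4}$$

Put $\bar A=E(\bar X^{\rm T}\Omega\bar X)=E(\bar X^{\rm T}\Omega X)$. By (A4), $v^{\rm T}\bar Av$ is the minimum over $f$ of $E[\{Xv-f(T)\}^{\rm T}\Omega\{Xv-f(T)\}]$. Therefore $\bar A\ge c\tilde A$.

**Lemma A2.** *Let $nh^2\to\infty$ and $nh^8\to0$. Suppose that $\max_i|W_i-\bar W_i|=o_p(1)$, and that $\delta^2=P_n\zeta|W-\bar W|^2$ and $\Psi=P_n\bar X^{\rm T}\Delta W\epsilon$ are $O_p(n^{-1/2})$. Then (2) and (3) have a consistent solution, and every consistent solution satisfies*

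$$\hat\beta-\beta_0=\bar A^{-1}\Psi+O(\delta^2)+o_p(n^{-1/2}),\qquad \|\alpha(\cdot,\hat\beta)-(\theta_0,h\theta_0')^{\rm T}\|=O_p(r).$$

*Proof.* The bandwidth conditions say that $h^2$ and $(nh)^{-1/2}$ are $o(r)$, and that $r=o(h^{1/2})$.

Write $x=(b,u)$, where $b=\beta-\beta_0$ and $u=\alpha-(\theta_0,h\theta_0')^{\rm T}$, and put $\|x\|=|b|+\|u\|$. Then $\eta^j=\eta+x^j+e^j$. Here $x^j(t)$ is $Xb+u_0(T)$ with $u_0(T_j)$ replaced by $z_j(t)^{\rm T}u(t)$. The only nonzero entry of $e^j(t)$ is the $j$th, namely $\theta_0(t)+\theta_0'(t)(T_j-t)-\theta_0(T_j)$. Define

$$\begin{gathered}\mathcal Kv(t)=P_n\sum_jK_h(T_j-t)z_j(t)v_j(t),\qquad J=\Omega-\operatorname{diag}\{\mu''(\eta_j)(\bar W\epsilon)_j\},\\ F(x)=\mathcal K\{s_j(\eta+x^j+e^j)\},\qquad L_nx=\mathcal K\{(Jx^j)_j\},\qquad L=E(L_n),\qquad \bar\xi=\mathcal K(\Delta\bar W\epsilon).\end{gathered}$$

Equation (2) is $F(x)=0$, and $E(J\mid X,T)=\Omega$. For bounded $d$, Taylor's formula gives

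$$|s(\eta+d)-\Delta W\epsilon+Jd|\le C\zeta(|d|^2+|W-\bar W|^2).\tag{A5}$$

*Step 1: three inequalities.* Put $k_j(t)=h^{-1}1(|T_j-t|\le h)$. Chebyshev's inequality on $O(1/h)$ intervals gives $\sup_tP_n\zeta\sum_jk_j(t)\le C$, except with probability $O\{1/(nh^2)\}$.

Let $[f]_j^2=\int_0^1k_j(f^2+h^2f'^2)$. After rescaling, this is the Sobolev norm on an interval of length between 1 and 2. It therefore dominates the supremum on the window and is submultiplicative, both up to constants. With $[x]=|b|+\sum_j[u]_j$, we have $[x^j]_j\le C[x]$, $[e^j]_j\le Ch^2$ and $[x]\le Ch^{-1/2}\|x\|$.

The Cauchy–Schwarz inequality and the bound on $P_n\zeta\sum_jk_j$ give

$$\|\mathcal K(\zeta v)\|^2\le CP_n\zeta\sum_j[v_j]_j^2,\qquad P_n\zeta[x]^2\le C\|x\|^2.\tag{A6}$$

If $v$ is a nonrandom function of the subject's own data and $[v_j]_j\le C\zeta$, then $\mathcal Kv$ is an average of independent terms, and

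$$E\|\mathcal Kv-E\mathcal Kv\|^2\le C/(nh).\tag{A7}$$

Since $s$ has two continuous derivatives, the chain rule shows that $F$ is continuously differentiable in $\|\cdot\|$. It also gives $[s'(\eta+d)+J]_j\le C\zeta([d]_j+|W-\bar W|)$ when $[d]_j$ is bounded. Thus, if $[x]\le1$ for every subject, (A6) yields

$$\|F'(x)y+L_ny\|^2\le CP_n\zeta([x]+h^2+|W-\bar W|)^2[y]^2.\tag{A8}$$

Likewise $\|F(0)-\bar\xi\|\le C(h^2+\delta)$. Since $E\bar\xi=0$, (A7) gives $\|F(0)\|\le C\delta+o_p(r)$.

*Step 2: the linear operator.* We have $L_nx=M_nu+Q_nu_0+\mathcal K(JX)b$, where $M_n=\mathcal K(J_{jj}z_j^{\rm T})$ and $Q_nf=\mathcal K\{\sum_{l\ne j}J_{jl}f(T_l)\}$. Apply (A7) to each term. Then use the product bound in Lemma A1 for $M_n$, and the main bound for $Q_n$. The result is

$$\|L_n-L\|=O_p\{(nh^2)^{-1/2}\}=o_p(1).\tag{A9}$$

Put $M=E(M_n)$ and

$$\Pi g(t)=M(t)^{-1}\int_0^1K_h(t'-t)\{1,(t'-t)/h\}^{\rm T}g(t')\,dt',$$

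with first component $\Pi_0g$. The eigenvalues of $M$ lie in $[c,C]$, and $h|M'|\le C$. The restriction of $L$ to $b=0$ is $L_uu=M(u+\Pi Qu_0)$.

Since $\Pi D=(1,0)^{\rm T}$, the operator $\Pi_0Q$ has kernel $Q(t,t')/D(t)+O(h)$. Hence $I+\Pi_0Q$ has a bounded inverse on $L^2$ for large $n$. This inverse equals $I-(I+\Pi_0Q)^{-1}\Pi_0Q$, so it is also bounded on $L^1$. Solving $L_uu=g$ first for $u_0$ gives

$$L_u^{-1}=M^{-1}+G,\quad Gg=-\Pi Q(I+\Pi_0Q)^{-1}(M^{-1}g)_0,\quad \sup\{|Gg|+h|(Gg)'|\}\le C\int|g|.\tag{A10}$$

In particular, $\|L_u^{-1}\|\le C$.

Fix any sequence $\rho\to0$, and call $x$ *small* if $[x]\le\rho$ for every subject. By (A6), (A8) and (A9), $F'(x)=-L+o_p(1)$ uniformly on this convex set.

*Step 3: consistent solutions are small.* Given a consistent solution $\hat x$, hold $\hat b$ and the values $\hat u_0(T_{il})$ fixed, and write (2) as $\Phi\{t,\hat u(t)\}=0$. Uniformly in $t$ and $|v|\le\sup|\hat u|$,

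$$\partial_v\Phi(t,v)=-M(t)+o_p(1),\qquad h\,\partial_t\Phi(t,v)=h\bar\xi'(t)+o_p(1).$$

The first relation gives $c|\hat u(t')-\hat u(t)|\le|\Phi\{t',\hat u(t)\}-\Phi\{t,\hat u(t)\}|$. By the second, $\hat u$ is Lipschitz and $h|\hat u'|\le Ch|\bar\xi'|+o_p(1)$. Hence $[\hat x]\le Ch^{-1/2}\|\bar\xi\|+o_p(1)=o_p(1)$, uniformly over subjects. So $\hat x$ is small if $\rho\to0$ slowly enough.

*Step 4: the profile equation.* Let $x$ be any small zero of $F$. Then $0=F(0)-Lx+o_p(\|x\|)$, which gives $\|u\|\le C(|b|+\delta)+o_p(r)$. The implicit function theorem supplies the derivative $\dot u$ with respect to $\beta$. We bound it one coordinate of $\beta$ at a time, writing as if $p=1$.

Take $y=(1,-\bar\varphi,-h\bar\varphi')$. Then $[y]\le C$ and $[y^j-\bar X]_j\le Ch^2$. By (A4), $\mathcal K(J\bar X)$ has mean zero, so (A6) and (A7) give $\|L_ny\|=o_p(r)$. Now (A8) gives $\|F'(x)y\|\le C(\|x\|+\delta)+o_p(r)$.

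Subtract $F'(x)(1,\dot u)=0$ and invert $\partial_uF(x)$. With $w=\dot u_0+\bar\varphi$, we obtain

$$\|u\|+\|w\|\le C(|b|+\delta)+o_p(r).\tag{A11}$$

The first factor in (3) is $\bar X+w(T)$. Thus (A5) and (A6) give

$$U=\Psi-(P_n\bar X^{\rm T}JX)b-P_n\bar X^{\rm T}Ju_0(T)+P_nw(T)^{\rm T}\Delta\bar W\epsilon+O(\|x\|^2+\|w\|^2+\delta^2).$$

The third and fourth terms are linear functionals evaluated at $u_0$ and $w$. At a nonrandom argument both have mean zero, the former by (A4). By Lemma A1, their norms are $O_p\{(nh)^{-1/2}\}=o_p(r)$. Since $P_n\bar X^{\rm T}JX=\bar A+o_p(1)$, (A11) yields

$$U=\Psi-\bar Ab+o_p(|b|)+O(\delta^2)+o_p(n^{-1/2}),\tag{A12}$$

uniformly over small zeros of $F$. Setting $U=0$ proves the stated expansion, and (A11) gives the rate for $\hat u$.

For existence, choose $\rho'$ with $r\ll\rho'\ll h^{1/2}$, so that points with $\|x\|=O(\rho')$ are small. For $|b|\le c\rho'$, the map $u\mapsto u+L_u^{-1}F(b,u)$ is a contraction of the ball $\|u\|\le\rho'$ into itself. Its fixed point is continuously differentiable in $b$. By (A12), $b^{\rm T}U<0$ on $|b|=c\rho'$, so Brouwer's theorem gives a zero of $U$. This solution is consistent. □

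*Stage 1.* Lemma A2 applies with $W=\bar W=I$ and $h=h_1$, so $\hat b=O_p(n^{-1/2})$. Now $s_j$ depends only on its $j$th argument, so (2) gives, uniformly in $t$,

$$M_n(t)\hat u(t)=\bar\xi(t)+O(|\hat b|+h^2+|\hat u(t)|^2).$$

Hence $\sup|\hat u|\le C\sup|\bar\xi|+o_p(r)$.

Rosenthal's inequality gives $E|\bar\xi(t)|^q+E|h\bar\xi'(t)|^q\le C(nh)^{-q/2}$. Since $\sup|\bar\xi|^q\le\int|\bar\xi|^q+q\int|\bar\xi|^{q-1}|\bar\xi'|$, we obtain

$$E\sup|\bar\xi|^q\le Ch^{-1}(nh)^{-q/2}\le Cn^{(1-q)/3}=o(r^q),$$

using $h\ge cn^{-1/3}$ and $q>4$. Therefore $\max_i|\hat\epsilon_i-\epsilon_i|=o_p(r)$, and Proposition 1 applies.

*The limit of $\hat\beta$.* Take $h=h_4$ from now on. Proposition 1 gives $\delta^2=o_p(n^{-1/2})$ and $\Psi=P_n\bar X^{\rm T}\Delta\bar W\epsilon+o_p(n^{-1/2})$.

Since $\bar W\to\Sigma^{-1}$, the functions in (4) converge uniformly to their starred versions. Hence $\bar\varphi\to\varphi_{\rm eff}$ in $L^2$ and $\bar A\to\tilde A$. Lemma A2 and a variance calculation give

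$$\hat\beta-\beta_0=\tilde A^{-1}P_n\tilde X^{\rm T}\Delta\Sigma^{-1}\epsilon+o_p(n^{-1/2}).$$

The central limit theorem gives the first conclusion.

*The limit of $\hat\theta(t)$.* Put $\varepsilon_n=(nh)^{-1/2}$, $\xi=\mathcal K(\Delta W\epsilon)$, $g_n=\mathcal K\{(Je^j)_j\}$ and $u^\dagger=-L_u^{-1}E(g_n)$. The function $u^\dagger$ is nonrandom, and is uniformly $O(h^2)$ by (A10). By (A5), equation (2) becomes $L_u(\hat u-u^\dagger)=\xi+R_n$, where pointwise

$$\begin{aligned}|R_n|\le{}&|(L_n-L)(0,\hat u)|+|g_n-Eg_n|+C(|\hat b|+h^4+|\hat u|^2)\\&+CP_n\zeta\sum_jk_j\Big\{\sum_{l\ne j}\hat u_0(T_l)^2+|W-\bar W|^2\Big\}.\end{aligned}$$

Since $\|\hat u\|=O_p(r)=o_p(h^{1/2})$, (A6), (A7) and (A9) give $\int|R_n|=o_p(\varepsilon_n)$.

At the fixed point $t$, variance calculations give $(M_n-M)(t)=O_p(\varepsilon_n)$ and $(g_n-Eg_n)(t)=o_p(\varepsilon_n)$. The term containing $|W-\bar W|^2$ is $o_p(\varepsilon_n)$, by (6) with $\omega=h^{1/2}\sum_jk_j(t)$. By Lemma A1, the functionals

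$$f\mapsto(Q_n-EQ_n)f(t),\qquad f\mapsto(P_n-E)\,\zeta\sum_{j\ne l}k_j(t)f(T_l)$$

have norms $O_p(\varepsilon_nh^{-1/2})$. They are therefore $o_p(\varepsilon_n)$ at $f=\hat u_0$ and $f=\hat u_0^2$, respectively. The expectation subtracted in the second is at most $C\int\hat u_0^2=O_p(n^{-1/2})$. Finally, $|\hat u(t)|^2\le o_p(1)|\hat u(t)-u^\dagger(t)|+Ch^4$. Thus (A10) gives

$$\hat u(t)-u^\dagger(t)=M(t)^{-1}\xi(t)+G\xi(t)+o_p\{\varepsilon_n+|\hat u(t)-u^\dagger(t)|\}.$$

By (A10), each component of $G\xi(t)$ has the form $P_na^{\rm T}W\epsilon$ with $a$ bounded, so it is $O_p(n^{-1/2})$ by (6). Applying (6) with $\omega=Ch^{1/2}\sum_jk_j(t)$ gives $\xi(t)=\bar\xi(t)+o_p(\varepsilon_n)$. Also $M(t)\to D_*(t)\operatorname{diag}(1,\sigma_K^2)$. Hence

$$\hat\theta(t)-\theta_0(t)-u_0^\dagger(t)=D_*(t)^{-1}P_n\sum_jK_h(T_j-t)(\Delta\bar W\epsilon)_j+o_p(\varepsilon_n).$$

The summands are independent and centred. Since $\bar W\Sigma\bar W\to\Sigma^{-1}$ and the cross terms between visits have bounded expectation, $nh$ times the variance of the average tends to $\nu_KD_*(t)$. Lyapunov's fourth-moment ratio is $O\{1/(nh)\}$, which gives the normal limit.

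It remains to identify $B_n=h^{-2}u_0^\dagger$, which solves $(I+\Pi_0Q)B_n=-h^{-2}(M^{-1}Eg_n)_0$. By Taylor's formula, the right side tends boundedly to $\sigma_K^2\theta_0''/2$ on $(0,1)$. The kernel of $\Pi_0Q$ tends uniformly to $Q_*/D_*$. So $B_n\to B$ in $L^2$, and the equation then gives pointwise convergence on $(0,1)$. □

### *Proof of Proposition 3*

Take $m=2$, $p=1$, $\theta_0=0$ and $K(t)\propto(1-t^2)_+^3$. Let the times be independent, uniform, and independent of $(X,\epsilon)$. In each example $\Sigma=\bar W=I$, and the analysis of Stage 1 is unchanged.

*The bandwidths $h_2$ and $h_3$.* Use the identity link and independent fair signs $X_1,X_2$. Put $\epsilon_j=X_j\tau_j$, with $\tau$ independent of $X$, and fix $\gamma\in(0,1/2]$.

For $h_3$, let $\tau_1,\tau_2$ be independent and centred, supported on the two roots of $\tau^2=1+\gamma\tau$. Then $\Xi_{jj}=\gamma\tau_j$.

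For $h_2$, let $\tau$ be uniform on the four points $(\pm2^{1/2},\gamma)$ and $\{0,-\gamma\pm(2-2\gamma^2)^{1/2}\}$. Then $\Xi_{12}=\gamma X_1X_2\tau_1$.

In both cases $\tau$ has mean zero and identity covariance, $\bar\varphi=0$, $\bar A=2$ and $N=n^{1/2}$. Use (A3) with $a=X$, so that $\Gamma=X\epsilon^{\rm T}$. Entries smoothed with bandwidth $n^{-1/5}$ contribute $o_p(n^{-1/2})$. The other entries of $\Xi$ have variance $\gamma^2$, so $n^{1/2}P_n\zeta|Z|^2$ has conditional mean at most $C\gamma^2+o(1)$.

In the first case $E(\Gamma_{jj}\Xi_{ll})=\gamma1(j=l)$, and in the second $E\{(\Gamma_{12}+\Gamma_{21})\Xi_{12}\}=\gamma$. The weight of a response in its own fitted value lies between $cn^{-1/2}$ and $Cn^{-1/2}$. In the second case, the reversed pair also receives weight, but only for the vanishing fraction of subjects with $|T_1-T_2|\le h_2$. Hence $n^{1/2}P_n\langle\Gamma,Z^\circ\rangle=\gamma\Lambda_n+o_p(1)$, with $c\le\Lambda_n\le C$.

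Lemma A2 and (A3) now give

$$2n^{1/2}(\hat\beta-\beta_0)=n^{1/2}P_nX^{\rm T}\epsilon-\gamma\Lambda_n+O(n^{1/2}P_n\zeta|Z|^2)+o_p(1),$$

with constants free of $\gamma$. By tightness and Fatou's lemma, every subsequential limit has mean at most $-c\gamma+C\gamma^2$. This is negative for small $\gamma$.

*The bandwidth $h_4$.* Let $\mu$ be logistic and $\beta_0=1$. Let $X_j\in\{0,1\}$ and $\epsilon_j\in\{-1,1\}$ be fair and mutually independent. Bernstein's inequality in (A2) gives $\max_i|W_i-I|=o_p(r)$.

The $2n$ observations are independent, $J$ is diagonal, $D=2E(\mu'^2)$, and $\bar\varphi$ is a constant in $(0,1)$. Suppressing the visit index, put

$$\kappa=\frac{E(\bar X\mu'\mu'')}{E(\mu'^2)},\quad \psi=\mu'\epsilon,\quad \chi=-J\bar X-3\kappa\psi,\quad \phi=\mu'''\epsilon-3\mu'\mu''.$$

Here $\kappa\ne0$, because $\mu''(0)=0\ne\mu''(1)$. Also $\phi$ is the second derivative of the score, and $E\mathcal K(\phi\bar Xz^{\rm T})=-3\kappa M$.

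Suppose that a consistent solution has $\hat b=O_p(n^{-1/2})$. Work in the submultiplicative norm $\sup|f|+h\sup|f'|$. Bernstein's inequality on a grid of polynomial size gives the bound on $P_n\zeta\sum_jk_j$. It also puts each kernel average below within $O_p(r\log n)$ of its mean. Step 3 of Lemma A2 then shows that $\hat u=o_p(1)$ in this norm.

Taylor expansion of $F(\hat x)=0$ gives first $\hat u=O_p(r\log n)$, and then $\hat u=M^{-1}\mathcal K\psi+o_p(r)$. With $y=(1,-\bar\varphi,0)$, it gives $F'(\hat x)y=-\mathcal K(J\bar X)-3\kappa M\hat u+o_p(r)$. Writing $\check v=(M^{-1}\mathcal Kv)_0$, we conclude that

$$\hat u_0=\check\psi+o_p(r),\qquad w=\check\chi+o_p(r).$$

By (A7), both functions are $O_p(r)$ in $H$.

Expand (3) to second order. By Lemma A1, we may drop the $o_p(r)$ remainders in the linear terms and replace the coefficients of the quadratic terms by their means. Since $E(\phi\bar X)=-3\kappa D/2$ and $E(J)=D/2$,

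$$\bar A\hat b=\Psi+P_n\sum_j\{-(J\bar X)_j\check\psi(T_j)+\psi_j\check\chi(T_j)\}-\frac{3\kappa D}{2}\int\check\psi^2-D\int\check\psi\check\chi+o_p(n^{-1/2}).$$

For the centred variables $v,v'$ appearing here, we have in probability

$$n^{1/2}P_n\sum_jv'_j\check v(T_j)\to2K(0)E(vv')/D,\qquad n^{1/2}\int\check v\check v'\to2\nu_KE(vv')/D^2.$$

Indeed, the diagonal terms of these double sums obey the law of large numbers. The off-diagonal terms are centred with variance $O(n^{-2}h^{-1})=o(1/n)$, and the boundary intervals contribute a fraction $O(h)$.

Now $E(\psi^2)=D/2$, $E(-J\bar X\psi)=\kappa D/2$ and $E(\psi\chi)=-\kappa D$. Therefore

$$n^{1/2}(\bar A\hat b-\Psi)\to\kappa\{K(0)-2K(0)-3\nu_K/2+2\nu_K\}=\kappa\{\nu_K/2-K(0)\}.$$

This is nonzero because $\nu_K\le K(0)$. By Proposition 1, $n^{1/2}\Psi$ has a centred normal limit, so the limit of $n^{1/2}\hat b$ is not centred. □
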